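\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\hypersetup{colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb R}
\newcommand{\Pz}{\mathcal P_{0,1}(\R)}
\newcommand{\bb}{\mathbf b}
\newcommand{\pp}{\mathbf p}
\newcommand{\qq}{\mathbf q}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Prescribed Entropies and Diophantine Rates for Boolean Sums of Non-Identically Distributed Variables}
\author{Claude}
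\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boolean entropy power inequalities have been proved for symmetric laws, and the entropic Boolean central limit theorem for identically distributed summands. We study what remains without these hypotheses. Take $d\ge2$ centered laws of variance one, none supported on two points. Let $\Delta(\pp)$ be the relative Boolean entropy of the normalized sum that contains $p_k$ summands of the $k$-th law. We prove that a function on the primitive nonnegative integer vectors $\pp$ arises in this way if and only if
\[
 \inf_{\pp}\frac{|\pp|\,\Delta(\pp)}{\log(1+|\pp|)}>0 .
\]
Thus, without symmetry, the entropies of subset sums satisfy no nontrivial inequality, and changing one summand can destroy entropic convergence. For summands drawn from finitely many standardized laws with finite moments of orders $4$ and $-2$ and nonzero moment of order $-1$, we find the asymptotics of the relative entropy. They contain a new term involving the sum of the harmonic means. For an explicit sequence with two different two-point laws, depending on an irrational number $\theta$, the optimal asymptotic constant in the rate $n^{-1}\log n$ is $\frac12$ plus the irrationality exponent of $\theta$.
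\end{abstract}

\tableofcontents

\section{Introduction}
Let $H(X)$ denote Shannon's entropy of a real random variable $X$. For independent variables $X_1,\ldots,X_n$ with finite variance and $A\subseteq[n]=\{1,\ldots,n\}$, write $S_A=\sum_{j\in A}X_j$ and $S_n=S_{[n]}$. Artstein, Ball, Barthe and Naor \cite{ABBN} strengthened the Shannon--Stam inequality \cite{Stam} to
\begin{equation}\label{eq:classical}
 \exp(2H(S_n))\ge\frac1{n-1}\sum_{j=1}^n\exp\bigl(2H(S_{[n]\setminus\{j\}})\bigr),
\end{equation}
and Madiman and Barron \cite{MB} treated general families of subsets. Madiman and Ghassemi \cite{MG} then began the study of the converse problem of describing all possible vectors $(\exp(2H(S_A)))_A$, which form the Stam region. On the asymptotic side, Barron \cite{Barron} proved that normalized i.i.d.\ sums of finite entropy converge to the Gaussian law in relative entropy. Identical distribution is not essential here. If the summands are drawn from finitely many laws with finite entropy and finite fourth moment, the relative entropy is $O(n^{-1})$ by a theorem of Bobkov, Chistyakov and G\"otze \cite{BCG}.

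In free probability, the entropy power inequality is due to Szarek and Voiculescu \cite{SV}, the analogue of \eqref{eq:classical} to Shlyakhtenko \cite{Shl}, and entropic convergence to Wang \cite{Wang}. As in the classical case, the laws need not be symmetric.

For Boolean independence, the central limit law is the Rademacher law $\bb=\frac12(\delta_{-1}+\delta_1)$ \cite{SW}. The Boolean entropy of a self-adjoint variable $X$ with law $\mu$, introduced by Pan \cite{Pan1}, is
\[
 \Gamma(X)=\Gamma(\mu)=\int_\R\log|x|\,d\mu(x).
\]
Let $\Pz$ be the set of centered laws of variance one. On this set, the entropy relative to $\bb$ is $\Gamma(\mu\mid\bb)=-\Gamma(\mu)\in[0,\infty]$. C\'ebron and Pan \cite{CP} obtained the entropy power inequality for bounded Boolean independent variables with \emph{symmetric} laws. Under the same assumptions, Pan \cite[Corollary 3.4]{Pan2} recently showed that
\begin{equation}\label{eq:pan-epi}
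 \exp(2\Gamma(S_n))\ge\frac1{n-1}\sum_{j=1}^n\exp\bigl(2\Gamma(S_{[n]\setminus\{j\}})\bigr).
\end{equation}
For summands with a \emph{common} law $\mu\in\Pz$, symmetry is not needed. The relative entropy of $S_n/\sqrt n$ is monotone \cite{Pan1}, and it tends to zero exactly when $\Gamma(\mu)>-\infty$ \cite[Theorem 1.2]{Pan2}. If in addition the fourth moment $m_4(\mu)$ is finite, then \cite[Theorem 1.3]{Pan2}
\begin{equation}\label{eq:pan-rate}
 \Gamma\Bigl(\frac{S_n}{\sqrt n}\Bigm|\bb\Bigr)
 =\frac{m_4(\mu)-1-m_3(\mu)^2}{2}\,\frac{\log n}{n}+o\Bigl(\frac{\log n}{n}\Bigr).
\end{equation}

Each of these results assumes either symmetry or identical distribution, and we ask how much of them survives when both are dropped. Something must be lost. C\'ebron and Pan \cite[after Theorem 1.3]{CP} already noted that the derivative of $\Gamma$ along the Boolean heat flow can be negative for a non-symmetric law. One might still expect an entropy power inequality with a worse constant for centered laws, or entropic convergence for bounded summands drawn from two laws of finite entropy. Our main result rules out both, and determines which entropies can occur.

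Given $\mu_1,\ldots,\mu_d\in\Pz$ and a nonzero vector $\pp=(p_1,\ldots,p_d)$ of nonnegative integers, put $|\pp|=p_1+\cdots+p_d$ and
\[
 \mu[\pp]=D_{|\pp|^{-1/2}}\bigl(\mu_1^{\uplus p_1}\uplus\cdots\uplus\mu_d^{\uplus p_d}\bigr),
\]
where $\uplus$ is Boolean convolution and $D_c$ is dilation by $c$. Let $\V_d$ be the set of such vectors that are \emph{primitive}, meaning that $\gcd(p_1,\ldots,p_d)=1$. The laws $\mu[k\pp]$, $k\ge1$, form the i.i.d.\ central limit sequence of $\mu[\pp]$. The i.i.d.\ theorems above therefore constrain the entropies along each ray, and the remaining question is how different rays are related.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\Delta:\V_d\to[0,\infty]$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are $\mu_1,\ldots,\mu_d\in\Pz$, none supported on two points, such that
\[
 \Gamma(\mu[\pp]\mid\bb)=\Delta(\pp)\qquad\text{for all }\pp\in\V_d.
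\]
\item There is $\varepsilon>0$ such that
\begin{equation}\label{eq:condition}
 \Delta(\pp)\ge\varepsilon\,\frac{\log(1+|\pp|)}{|\pp|}\qquad\text{for all }\pp\in\V_d.
\end{equation}
\end{enumerate}
If \textup{(ii)} holds and $N\ge1$ is given, the laws in \textup{(i)} can be chosen with support in $[-2,2]$ and with the same first $N$ moments as one symmetric law.
\end{theorem}

So the order $n^{-1}\log n$ in \eqref{eq:pan-rate} persists as a lower bound, and this is the only restriction on the primitive vectors. Two-point laws must be excluded from the lower bound, as the case $\mu_1=\cdots=\mu_d=\bb$ shows. Indicator vectors of nonempty sets are primitive, and so are the vectors $(1,n-1)$. The theorem and its proof therefore have the following consequences.

\begin{corollary}\label{cor:main}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $n\ge2$ and $N\ge1$, and let a real number $g_A$ be given for each nonempty $A\subseteq[n]$. There are Boolean independent variables $X_1,\ldots,X_n$ with $\Gamma(S_A)=g_A$ for every such $A$. Their laws can be chosen centered, finitely supported, and with the same first $N$ moments as one symmetric law.
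\item Let $\Delta_n\in(0,\infty]$, $n\ge2$, satisfy $\inf_n n\Delta_n/\log n>0$. There are $\mu,\mu'\in\Pz$, supported in $[-2,2]$ and of finite entropy, with the following property. If $X_1,X_2,\ldots$ are Boolean independent, $X_1$ has law $\mu'$ and all the others have law $\mu$, then
\[
 \Gamma(S_n/\sqrt n\mid\bb)=\Delta_n\qquad\text{for all }n\ge2.
\]
\end{enumerate}
\end{corollary}

By (a), neither \eqref{eq:pan-epi} nor any other nontrivial inequality among the numbers $\Gamma(S_A)$ holds if symmetry is replaced by the vanishing of finitely many odd moments. By (b), the entropies of normalized sums can tend to $-\infty$ at any prescribed speed, although all summands are bounded and of finite entropy and all but one have the same law.

The laws built for (b) have structure at infinitely many scales near the origin. Under a regularity assumption there is instead an explicit asymptotic formula. Write $m_k(\mu)=\int x^k\,d\mu$, also for negative $k$. Call $\mu\in\Pz$ \emph{regular} if
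\[
 m_4(\mu)<\infty,\qquad m_{-2}(\mu)<\infty,\qquad m_{-1}(\mu)\ne0.
\]
The second condition says that the nonmicrostates Fisher information of \cite{CP} is finite. For a regular law, or a variable with that law, set
\[
 h(\mu)=\frac1{m_{-1}(\mu)},\qquad c(\mu)=\frac{m_{-2}(\mu)}{m_{-1}(\mu)^2}-1>0.
\]
Thus $h(\mu)$ is the harmonic mean of $\mu$.

\begin{theorem}\label{thm:regular}
Let $X_1,X_2,\ldots$ be Boolean independent, with laws in a finite set of regular laws. Let $a_j\in\R$ satisfy $0<\inf_j|a_j|\le\sup_j|a_j|<\infty$. With all sums over $j\le n$, put
\[
 B_n=\sum a_j^2,\qquad Z_n=\frac{\sum a_jX_j}{\sqrt{B_n}},\qquad
 \Lambda_n=\sum a_jh(X_j),\qquad C_n=\sum c(X_j),
\]
\begin{equation}\label{eq:Vn}
 V_n=\frac1{B_n}\sum a_j^4\bigl(m_4(X_j)-1\bigr)-\Bigl(\frac1{B_n}\sum a_j^3m_3(X_j)\Bigr)^2.
\end{equation}
Then, as $n\to\infty$,
\begin{equation}\label{eq:regular}
 \Gamma(Z_n\mid\bb)=\frac{V_n}{2}\,\frac{\log n}{B_n}
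 +\frac{1+o(1)}{C_n}\log^+\frac{n}{|\Lambda_n|}+o\Bigl(\frac{\log n}{n}\Bigr),
\end{equation}
both sides being infinite when $\Lambda_n=0$. In particular, $\Gamma(Z_n\mid\bb)\to0$ if and only if $|\Lambda_n|^{1/n}\to1$. The rate is $O(n^{-1}\log n)$ if and only if $|\Lambda_n|\ge n^{-k}$ for some $k$ and all large $n$.
\end{theorem}

For i.i.d.\ summands with equal weights, $\Lambda_n$ is proportional to $n$, and the second term in \eqref{eq:regular} is negligible. Harmonic means of opposite signs can nearly cancel, and the rate then depends on Diophantine approximation. Let $\|x\|$ be the distance from $x$ to the nearest integer. The irrationality exponent of an irrational number $\theta$ is
\[
 \iota(\theta)=1+\limsup_{n\to\infty}\frac{\log(1/\|n\theta\|)}{\log n}.
\]

\begin{corollary}\label{cor:diophantine}
Let $\theta\in(0,1)$ be irrational and $\rho=\sqrt{\theta/(1-\theta)}$. Let $\mu_+$ and $\mu_-$ be the two-point laws in $\Pz$ with third moments $\rho$ and $-1/\rho$. Let $X_1,X_2,\ldots$ be Boolean independent with laws in $\{\mu_+,\mu_-\}$, arranged so that for each $n$ exactly $\lfloor n\theta+\frac12\rfloor$ of the first $n$ have law $\mu_+$. Then
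\begin{equation}\label{eq:diophantine}
 \Gamma\Bigl(\frac{S_n}{\sqrt n}\Bigm|\bb\Bigr)
 =\frac{1+o(1)}{n}\Bigl(\frac32\log n+\log\frac1{\|n\theta\|}\Bigr),
\end{equation}
and hence
\[
 \limsup_{n\to\infty}\frac{n}{\log n}\,\Gamma\Bigl(\frac{S_n}{\sqrt n}\Bigm|\bb\Bigr)=\frac12+\iota(\theta).
\]
\end{corollary}

By Roth's theorem \cite{Roth}, this constant is $5/2$ for algebraic $\theta$, whereas the moment term alone would give $1/2$. The rate $O(n^{-1}\log n)$ fails exactly when $\theta$ is a Liouville number. Convergence itself fails exactly when $\|n\theta\|\le e^{-\eta n}$ for some $\eta>0$ and infinitely many $n$.

Our last result goes in the positive direction. It identifies the laws for which a single summand is enough to prevent these phenomena.

\begin{theorem}\label{thm:criterion}
For $\mu\in\Pz$, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Gamma(\mu\uplus D_{-1}\mu)>-\infty$.
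\item $\Gamma(S_n/\sqrt n\mid\bb)\to0$ for every Boolean independent sequence with laws in a finite subset of $\Pz$ in which $X_1$ has law $\mu$.
\end{enumerate}
Suppose that \textup{(i)} holds, that a sequence as in \textup{(ii)} has finite fourth moments, and that its terms of law $\mu$ have positive lower density. Then, with $V_n$ given by \eqref{eq:Vn} for $a_j=1$,
\[
 \Gamma\Bigl(\frac{S_n}{\sqrt n}\Bigm|\bb\Bigr)=\frac{V_n}{2}\,\frac{\log n}{n}+o\Bigl(\frac{\log n}{n}\Bigr).
\]
\end{theorem}

By \cite[Theorem 1.2]{Pan2}, every symmetric law in $\Pz$ of finite entropy satisfies (i).

Our starting point, an integral formula for the relative entropy in terms of a Nevanlinna measure, is taken from \cite{Pan2}. Maejima and Sakuma \cite{MS} used Nevanlinna measures with lacunary atoms tending to infinity to get lower bounds for the L\'evy distance in the i.i.d.\ case. Our atoms tend to zero, and they are arranged to produce cancellations between different laws. The way such cancellations create spectral mass is familiar from rank one perturbations \cite{Don}. In classical probability, Bobkov \cite{Bob} related the Kolmogorov distance for discrete i.i.d.\ sums to Diophantine properties of the atoms. The mechanism there is the oscillation of the characteristic function, and it affects only the rate of convergence.

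\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:prelim} contains the integral formulas and the lower bound of order $n^{-1}\log n$. The construction behind Theorem~\ref{thm:main} and Corollary~\ref{cor:main} occupies Section~\ref{sec:construction}. Theorem~\ref{thm:regular}, Corollary~\ref{cor:diophantine} and Theorem~\ref{thm:criterion} are proved in Section~\ref{sec:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Boolean convolution and Nevanlinna representation}
For a probability measure $\mu$ on $\R$ and nonreal $z$, let
\[
 G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad K_\mu(z)=z-F_\mu(z).
\]
A sum of Boolean independent self-adjoint variables with laws $\mu$ and $\mu'$ has the law $\mu\uplus\mu'$ determined by $K_{\mu\uplus\mu'}=K_\mu+K_{\mu'}$ \cite{SW,Franz}. All our statements concern laws, so this is the only property of Boolean independence that we need. We use $D_c$ for the pushforward under $x\mapsto cx$, also of signed measures. For $c\neq0$ we have $K_{D_c\mu}(z)=cK_\mu(z/c)$.

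The relation
\begin{equation}\label{eq:nevanlinna}
 K_\mu=G_\nu
\end{equation}
is a bijection between the laws $\mu\in\Pz$ and all probability measures $\nu$ on $\R$; see \cite[Proposition 2.2]{Maassen} and \cite{SW}. We call $\nu$ the \emph{Nevanlinna measure} of $\mu$. It follows from \eqref{eq:nevanlinna} that $\mu$ is symmetric if and only if $\nu$ is. Comparing rational functions, we see that $\mu$ is finitely supported if $\nu$ is, and that $\mu$ is supported on two points if and only if $\nu$ is a point mass. If $m_4(\mu)<\infty$, then \cite[Section 2.2]{Pan2}
\begin{equation}\label{eq:moments}
 m_1(\nu)=m_3(\mu),\qquad m_2(\nu)=m_4(\mu)-1.
\end{equation}
If $\nu$ is supported in $[-1,1]$, then $x-G_\nu(x)$ is real and nonzero for real $x$ with $|x|>2$. By Stieltjes inversion, $\mu$ is then supported in $[-2,2]$. In that case the Laurent expansions at infinity show that the first $N$ moments of $\nu$ determine those of $\mu$.

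For $t>0$, let $\lambda_{t,\nu}$ be the law with $K_{\lambda_{t,\nu}}=tG_\nu$. It is centered and has variance $t$. Set
\[
 \E_t(\nu)=\Gamma(D_{t^{-1/2}}\lambda_{t,\nu}\mid\bb)=\tfrac12\log t-\Gamma(\lambda_{t,\nu}).
\]
Suppose that $X_1,\ldots,X_n$ are Boolean independent with laws in $\Pz$ and Nevanlinna measures $\nu_j$, and let $a_j\ne0$. The $K$-transform of $a_jX_j$ is $a_j^2G_{D_{a_j}\nu_j}$. Therefore
\begin{equation}\label{eq:mixture}
 \Gamma\Bigl(\frac{\sum a_jX_j}{\sqrt t}\Bigm|\bb\Bigr)=\E_t(\bar\nu_n),
 \qquad t=\sum a_j^2,\qquad \bar\nu_n=\frac1t\sum a_j^2D_{a_j}\nu_j.
\end{equation}

\subsection{Imaginary-axis representations}
For $s,t>0$, define
\[
 I_\nu(s)=\int\frac{d\nu(x)}{x^2+s^2},\qquad R_\nu(s)=\int\frac{x\,d\nu(x)}{x^2+s^2},\qquad
 U_{t,\nu}(s)=s\bigl(1+tI_\nu(s)\bigr),
\]
\[
 f_{t,\nu}(s)=\frac{U_{t,\nu}(s)}{U_{t,\nu}(s)^2+t^2R_\nu(s)^2},\qquad
 e_{t,\nu}(s)=f_{t,\nu}(s)-\frac{s}{s^2+t}.
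\]
The integral formula in the next lemma is a rescaled form of \cite[Lemma 2.3]{Pan2}. We include a proof because we also need infinite values.

\begin{lemma}\label{lem:integral}
For every probability measure $\nu$ and all $s,t>0$,
\begin{equation}\label{eq:upper}
 0\le e_{t,\nu}(s)\le\Bigl(\frac1{s^2I_\nu(s)}-1\Bigr)\frac{st}{(s^2+t)^2}.
\end{equation}
Moreover, $\E_t(\nu)=\int_0^\infty e_{t,\nu}(s)\,ds$ in $[0,\infty]$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_{t,\nu}$. Since $G_\nu(is)=-R_\nu(s)-isI_\nu(s)$, we have
\begin{equation}\label{eq:F}
 F_\lambda(is)=tR_\nu(s)+iU_{t,\nu}(s).
\end{equation}
Hence $f_{t,\nu}(s)=-\im G_\lambda(is)=\int s(s^2+x^2)^{-1}\,d\lambda(x)$, and Jensen's inequality gives $e_{t,\nu}\ge0$. With $J=s^2I_\nu(s)\in(0,1]$, the bound $f_{t,\nu}\le1/U_{t,\nu}$ gives
\[
 e_{t,\nu}(s)\le\frac{st(1-J)}{(s^2+tJ)(s^2+t)}\le\frac{1-J}{J}\,\frac{st}{(s^2+t)^2}.
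\]
Finally, for every real $x$,
\[
 \int_0^\infty\Bigl(\frac s{s^2+x^2}-\frac s{s^2+t}\Bigr)ds=\frac12\log\frac t{x^2},
\]
and the integrand has constant sign. Its negative part is integrable with respect to $ds\,d\lambda(x)$, because $\lambda$ has finite variance. We may thus integrate against $\lambda$ and exchange the integrals.
\end{proof}

For large $s$ it is convenient to apply the $K$-transform a second time. Put
\[
 \zeta_\nu(s)=isK_\nu(is),\qquad
 W_\nu(s)=\frac12\iint\frac{s^4(x-y)^2}{(x^2+s^2)(y^2+s^2)}\,d\nu(x)\,d\nu(y).
\]
Computing the variance of $x\mapsto(is-x)^{-1}$ under $\nu$ in two ways gives
\begin{equation}\label{eq:variance}
 W_\nu(s)=s^4\bigl(I_\nu(s)-|G_\nu(is)|^2\bigr).
\end{equation}
In particular, $v(\nu):=W_\nu(1)$ lies in $[0,1]$, is concave in $\nu$, and vanishes only at point masses.

\begin{lemma}\label{lem:second}
With $Q=s^2+t$, we have
\[
 e_{t,\nu}(s)=\frac ts\re\Bigl(\frac1Q-\frac1{Q+\zeta_\nu(s)}\Bigr),
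 \qquad
 \re\zeta_\nu(s)=\frac{W_\nu(s)}{|sG_\nu(is)|^2}\ge W_\nu(s).
\]
\end{lemma}

\begin{proof}
We have
\[
 G_{\lambda_{t,\nu}}(z)=\frac1z\Bigl(1+\frac t{zF_\nu(z)-t}\Bigr),
\]
and $zF_\nu(z)-t=-Q-\zeta_\nu(s)$ at $z=is$. Thus $sf_{t,\nu}(s)=1-t\re(Q+\zeta_\nu(s))^{-1}$. Subtracting $s^2/Q=1-t/Q$ proves the first identity. Next,
\[
 \re\zeta_\nu(s)=s\bigl(\im F_\nu(is)-s\bigr)=s^2\Bigl(\frac{I_\nu(s)}{|G_\nu(is)|^2}-1\Bigr).
\]
The rest follows from \eqref{eq:variance} and $|sG_\nu(is)|\le1$.
\end{proof}

We will repeatedly use the integral
\begin{equation}\label{eq:elementary}
 \int_M^\infty\frac{t^2\,ds}{s(s^2+t)^2}=\frac12\log\Bigl(1+\frac t{M^2}\Bigr)-\frac{t}{2(M^2+t)},\qquad M,t>0.
\end{equation}

\begin{lemma}\label{lem:lower}
For every probability measure $\nu$ and every $t\ge1$,
\[
 \E_t(\nu)\ge\frac{v(\nu)}{16}\,\frac{\log(1+t)}{t}.
\]
\end{lemma}

\begin{proof}
Let $s\ge1$ and $v=v(\nu)$. Since $W_\nu$ is nondecreasing, $\re\zeta_\nu(s)\ge v$, and so $\re(Q+\zeta_\nu(s))^{-1}\le(Q+v)^{-1}$. As $v\le1\le Q$, Lemma~\ref{lem:second} gives $e_{t,\nu}(s)\ge tv/(2sQ^2)$. Integrate over $[1,\infty)$ using \eqref{eq:elementary}, and note that $t/(1+t)\le\frac34\log(1+t)$ for $t\ge1$.
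\end{proof}

\section{Laws with prescribed entropies}\label{sec:construction}

The function $f_{t,\nu}$ is large where $R_\nu$ nearly vanishes. We shall build $d$ Nevanlinna measures with a common even part. Their odd parts will be chosen so that, on each of a sequence of intervals shrinking to the origin, the leading term of $R$ cancels for exactly one primitive vector. The first lemma bounds this term from below for all the other primitive vectors.

\subsection{Two auxiliary constructions}

\begin{lemma}\label{lem:direction}
For $d\ge2$ there is $\gamma=\gamma(d)>0$ such that, for every $\qq\in\V_d$, some $u\in\R^d$ satisfies
\[
 \|u\|_2\le\tfrac12,\qquad u\cdot\qq=0,\qquad
 |u\cdot\pp|\ge\frac{\gamma}{|\qq|\,|\pp|^{d+1}}\quad\text{for all }\pp\in\V_d\setminus\{\qq\}.
\]
\end{lemma}

\begin{proof}
Let $\pp\in\V_d\setminus\{\qq\}$, and let $\pp'$ be its orthogonal projection onto $\qq^\perp$. Distinct elements of $\V_d$ are not proportional, so
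\[
 \|\pp'\|_2^2\|\qq\|_2^2=\|\pp\|_2^2\|\qq\|_2^2-(\pp\cdot\qq)^2
\]
is a positive integer. Hence $\|\pp'\|_2\ge1/|\qq|$. Choose $u$ uniformly in the ball of radius $\frac12$ in $\qq^\perp$. The variable $u\cdot\pp'/\|\pp'\|_2$ has a density bounded in terms of $d$ only. The required inequality for $\pp$ therefore fails with probability at most $C_d\gamma|\pp|^{-d-1}$. For small $\gamma$, the sum of these probabilities is less than one.
\end{proof}

\begin{lemma}\label{lem:block}
For every $N\ge1$ there are a symmetric, finitely supported probability measure $\omega$ on $\{\frac12\le|y|\le1\}$ and an odd function $\phi$ with $|\phi|\le1$ such that
\[
 \int y^j\phi(y)\,d\omega(y)=0\quad(0\le j\le N),\qquad \kappa:=\int\frac{\phi(y)}y\,d\omega(y)>0.
\]
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on a symmetric subset of $\{\frac12\le|y|\le1\}$ with $2N+2$ points. If $P$ is a polynomial of degree at most $N$, then $yP(y)-1$ has at most $N+1$ zeros. So $1/y$ does not belong to the subspace of $L^2(\omega)$ formed by these polynomials. Let $\phi$ be a small positive multiple of its component orthogonal to that subspace. The reflection $y\mapsto-y$ preserves both $\omega$ and the subspace, so $\phi$ is odd.
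\end{proof}

\subsection{The realization theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\nu_1,\ldots,\nu_d$ are the Nevanlinna measures of $\mu_1,\ldots,\mu_d$, then \eqref{eq:mixture} reads
\begin{equation}\label{eq:nup}
 \Gamma(\mu[\pp]\mid\bb)=\E_{|\pp|}(\nu_\pp),\qquad \nu_\pp=\frac1{|\pp|}\sum_{k=1}^dp_k\nu_k.
\end{equation}
Under (i), no $\nu_k$ is a point mass, so concavity gives $v(\nu_\pp)\ge\min_kv(\nu_k)>0$. Lemma~\ref{lem:lower} now yields (ii).

Conversely, assume \eqref{eq:condition}, where we may take $\varepsilon\le1$. Fix $N$, and let $\omega,\phi,\kappa$ be as in Lemma~\ref{lem:block}.

\medskip
\noindent\textbf{The scales and the measures.}
We list the elements of $\V_d$ in rounds. In round $r\ge1$, list the vectors with $|\pp|=r$, followed by those with $|\pp|<r$ and $\Delta(\pp)=\infty$. Each round is finite, and round $r$ contains $(1,r-1,0,\ldots,0)$. The resulting sequence $(\qq_m)_{m\ge1}$ therefore satisfies $|\qq_m|\le m$. A vector occurs exactly once if $\Delta$ is finite there, and infinitely often otherwise. Put $\Delta_m=\Delta(\qq_m)$ if this value is finite, and $\Delta_m=1$ otherwise. In both cases $|\qq_m|\Delta_m\ge\varepsilon/2$. Let $u_m$ be given by Lemma~\ref{lem:direction} for $\qq_m$, and let $u_0=0$.

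Set $T=1600$, and take $\delta>0$ with
\[
 \delta^2\le\frac1{150T},\qquad \exp(-200\varepsilon/\delta^2)\le T^{-2}.
\]
One more smallness condition, depending only on $d$, $N$ and $\varepsilon$, will be imposed in \eqref{eq:small}. Define
\begin{equation}\label{eq:scales}
 x_1=\delta^2,\qquad x_{m+1}=x_m\exp\Bigl(-\frac{400|\qq_m|\Delta_m}{x_m}\Bigr),\qquad \Omega_m=(x_{m+1},x_m].
\end{equation}
Then $x_{m+1}\le T^{-2}x_m$ and $\sum_mmx_m\le2\delta^2$. The intervals $\Omega_m$ partition $(0,x_1]$.

For a parameter $w=(w_m)_{m\ge1}\in[1,T]^{\mathbb N}$ and $1\le k\le d$, let
\begin{equation}\label{eq:measures}
 \nu_k=\Bigl(1-\sum_{l\ge1}w_lx_l\Bigr)D_\delta\omega
 +\sum_{l\ge1}x_l\,D_{x_l}\Bigl[\bigl(w_l+(u_l-u_{l-1})_k\,\phi\bigr)\omega\Bigr].
\end{equation}
We have $|(u_l-u_{l-1})_k\phi|\le1\le w_l$, $\int\phi\,d\omega=0$ and $\sum w_lx_l\le2T\delta^2<1$. So $\nu_k$ is a probability measure on $[-\delta,\delta]$, and it is not a point mass. Its first $N$ moments are those of the symmetric measure obtained by deleting the terms containing $\phi$, which does not depend on $k$. By Section~\ref{sec:prelim}, the corresponding laws $\mu_k$ have the required support and moments, and none is supported on two points. It remains to choose $w$ so that the entropies are correct.

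\medskip
\noindent\textbf{Estimates for the transforms.}
Fix $\pp\in\V_d$ and put $n=|\pp|$. Write $I,R,U,f,e$ for the functions associated with $t=n$ and $\nu=\nu_\pp$. By parity,
\begin{align*}
 I(s)&=\Bigl(1-\sum_lw_lx_l\Bigr)\int\frac{d\omega(y)}{\delta^2y^2+s^2}
 +\sum_l\int\frac{w_lx_l}{x_l^2y^2+s^2}\,d\omega(y),\\
 nR(s)&=\sum_l\bigl((u_l-u_{l-1})\cdot\pp\bigr)\int\frac{x_l^2y}{x_l^2y^2+s^2}\,\phi(y)\,d\omega(y).
\end{align*}
Let $s\in\Omega_m$. The term $l=m$ of $I(s)$ is at least $w_m/(2x_m)$, so
\begin{equation}\label{eq:U-lower}
 U(s)\ge\frac{nw_ms}{2x_m},\qquad s\in\Omega_m.
\end{equation}
For $\frac12\le|y|\le1$ and $l\le m$, we have $s\le x_l$ and hence
\[
 \Bigl|\frac{x_l^2y}{x_l^2y^2+s^2}-\frac1y\Bigr|=\frac{s^2}{|y|(x_l^2y^2+s^2)}\le\frac{2sx_l}{x_l^2y^2+s^2}.
\]
For $l>m$, we have $x_l<s$ and hence
\[
 \frac{x_l^2|y|}{x_l^2y^2+s^2}\le\frac{sx_l}{x_l^2y^2+s^2}.
\]
The contributions of $1/y$ telescope. Since $|(u_l-u_{l-1})\cdot\pp|\le n$ and $w_l\ge1$, we obtain
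\begin{equation}\label{eq:R}
 |nR(s)-\kappa\,u_m\cdot\pp|\le2nsI(s)\le2U(s),\qquad s\in\Omega_m.
\end{equation}

We also need an upper bound for $U$ on part of $\Omega_m$. Let $z_m=\sqrt{Tx_mx_{m+1}}$. Since $x_m/x_{m+1}\ge T^2$, we have $z_m\in\Omega_m$ and
\begin{equation}\label{eq:length}
 \log\frac{x_m}{z_m}\ge\frac14\log\frac{x_m}{x_{m+1}}.
\end{equation}
For $z_m\le s\le x_m$,
\[
 I(s)\le\frac4{\delta^2}+\sum_{l<m}\frac{4T}{x_l}+\frac{4w_m}{x_m}+\frac{2Tx_{m+1}}{s^2}
 \le\frac{4+1+4w_m+2}{x_m}\le\frac{11w_m}{x_m},
\]
and therefore
\begin{equation}\label{eq:U-upper}
 U(s)\le\frac{12nw_ms}{x_m},\qquad z_m\le s\le x_m.
\end{equation}

\medskip
\noindent\textbf{Intervals with cancellation.}
Suppose that $\qq_m=\pp$. By \eqref{eq:U-lower},
\begin{equation}\label{eq:point1}
 e(s)\le\frac1{U(s)}\le\frac{2x_m}{nw_ms},\qquad s\in\Omega_m.
\end{equation}
Since $u_m\cdot\pp=0$, \eqref{eq:R} gives $f\ge1/(5U)$ on $\Omega_m$. On this interval we also have $s^2\le x_m\delta^2\le x_m/(150w_m)$. Together with \eqref{eq:U-upper}, this yields
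\[
 e(s)\ge\frac{x_m}{60nw_ms}-\frac sn\ge\frac{x_m}{100nw_ms},\qquad z_m\le s\le x_m.
\]
Integrating the two bounds and using \eqref{eq:scales}, \eqref{eq:length} and $e\ge0$, we find
\begin{equation}\label{eq:resonant}
 \frac{\Delta_m}{w_m}\le\int_{\Omega_m}e(s)\,ds\le\frac{800\Delta_m}{w_m}.
\end{equation}

\medskip
\noindent\textbf{The remaining intervals.}
Suppose that $\qq_m\ne\pp$, and put $\alpha=\kappa|u_m\cdot\pp|$. Lemma~\ref{lem:direction} gives $\alpha\ge\kappa\gamma m^{-1}n^{-d-1}$. On $\Omega_m$, \eqref{eq:R} implies $\alpha^2\le(n|R|+2U)^2\le5(n^2R^2+U^2)$. Consequently
\begin{equation}\label{eq:point2}
 e(s)\le f(s)\le\frac{6U(s)}{U(s)^2+\alpha^2}\le\frac{12}{U(s)+\alpha}\le\frac{12}{ns/(2x_m)+\alpha},\qquad s\in\Omega_m.
\end{equation}
Integrating the last expression over all of $(0,x_m]$, we get
\[
 \int_{\Omega_m}e(s)\,ds\le\frac{24x_m}{n}\log\Bigl(1+\frac{mn^{d+2}}{2\kappa\gamma}\Bigr)\le Cmx_m\frac{\log(1+n)}n,
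\]
where $C$ depends only on $d$ and $N$.

For $s>x_1$, we use that $\nu_\pp$ is supported in $[-\delta,\delta]$, so that $I(s)\ge(s^2+\delta^2)^{-1}$. By \eqref{eq:upper},
\begin{equation}\label{eq:point3}
 e(s)\le\frac{\delta^2n}{s(s^2+n)^2}.
\end{equation}
By \eqref{eq:elementary}, the integral of this bound over $(x_1,\infty)$ is at most $\frac{\delta^2}{2n}\log(1+n\delta^{-4})$. Altogether,
\begin{equation}\label{eq:small}
\begin{aligned}
 \int_{x_1}^\infty e+\sum_{m:\,\qq_m\ne\pp}\int_{\Omega_m}e
 &\le\delta^2\Bigl(2C+\frac12+\frac{2\log(1/\delta)}{\log2}\Bigr)\frac{\log(1+n)}n\\
 &\le\frac\varepsilon2\,\frac{\log(1+n)}n\le\frac{\Delta(\pp)}2,
\end{aligned}
\end{equation}
provided that $\delta$ is small enough. This choice of $\delta$ does not depend on $\pp$ or $w$.

\medskip
\noindent\textbf{Choice of the parameters.}
Let $\mathcal F$ be the set of indices $m$ with $\Delta(\qq_m)<\infty$. For $m\in\mathcal F$, let $E_m(w)$ be the quantity \eqref{eq:nup} at $\pp=\qq_m$. This vector occurs only once in the list, so Lemma~\ref{lem:integral}, \eqref{eq:resonant} and \eqref{eq:small} give
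\[
 \frac{\Delta_m}{w_m}\le E_m(w)\le\Bigl(\frac{800}{w_m}+\frac12\Bigr)\Delta_m.
\]
Whatever the other coordinates of $w$ are, it follows that
\begin{equation}\label{eq:faces}
 w_m=1\ \Longrightarrow\ E_m(w)\ge\Delta_m,\qquad w_m=T\ \Longrightarrow\ E_m(w)\le\Delta_m.
\end{equation}

We conclude by an argument of Poincar\'e--Miranda type. Give $[1,T]^{\mathbb N}$ the product topology, which is compact and metrizable. For fixed $s>0$, the value $R(s)$ does not depend on $w$, and the series defining $I(s)$ converge uniformly in $w$. Hence $e(s)$ is continuous in $w$. For $\pp=\qq_m$ with $m\in\mathcal F$, the bounds \eqref{eq:point1} (with $w_m$ replaced by $1$), \eqref{eq:point2} and \eqref{eq:point3} form an integrable majorant independent of $w$. Thus $E_m$ is continuous.

For $m\in\mathcal F$, let $\Phi(w)_m$ be the point of $[1,T]$ nearest to $w_m+E_m(w)-\Delta_m$. For $m\notin\mathcal F$, let $\Phi(w)_m=1$. Then $\Phi$ is a continuous self-map of a nonempty compact convex subset of the locally convex space $\R^{\mathbb N}$. By the Schauder--Tychonoff theorem, it has a fixed point $w$.

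Let $m\in\mathcal F$. At the fixed point, $E_m(w)>\Delta_m$ would force $w_m=T$, and $E_m(w)<\Delta_m$ would force $w_m=1$. Both contradict \eqref{eq:faces}. Hence $\Gamma(\mu[\pp]\mid\bb)=\Delta(\pp)$ whenever $\Delta(\pp)$ is finite. If $\Delta(\pp)=\infty$, then $\pp=\qq_m$ for infinitely many $m\notin\mathcal F$. By \eqref{eq:resonant}, each of the corresponding intervals contributes at least $1$ to the integral of $e$. So $\Gamma(\mu[\pp]\mid\bb)=\infty$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (b), apply Theorem~\ref{thm:main} with $d=2$, with $\Delta(1,n-1)=\Delta_n$ for $n\ge2$, and with $\Delta=1$ at all other primitive vectors. These include $(1,0)$ and $(0,1)$, so $\mu'=\mu_1$ and $\mu=\mu_2$ have finite entropy.

For (a), take $d=n$ and choose $\sigma>0$ with $\log\sigma>\max_Ag_A$. At the indicator vector of $A$, set
\[
 \Delta(\mathbf 1_A)=\log\sigma+\tfrac12\log|A|-g_A>0,
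\]
and let $\Delta=1$ elsewhere. Then \eqref{eq:condition} holds. If $\mu_1,\ldots,\mu_n$ realize these values at the indicator vectors, then Boolean independent variables with laws $D_\sigma\mu_k$ satisfy $\Gamma(S_A)=g_A$.

To obtain finite supports, we stop the construction after finitely many steps. Choose $M$ such that every $\mathbf 1_A$ occurs among $\qq_1,\ldots,\qq_{M-1}$. Keep only the terms $l\le M$ in both sums of \eqref{eq:measures}, and replace $\Omega_M$ by $(0,x_M]$. The estimates on $\Omega_m$ for $m<M$ are unchanged. The bounds \eqref{eq:U-lower} and \eqref{eq:R} hold on the new $\Omega_M$, because its left endpoint was used only for the terms $l>M$. Since \eqref{eq:point2} was integrated down to $0$, \eqref{eq:small} also remains valid. The fixed point argument in $[1,T]^M$, with $\mathcal F=\{1,\ldots,M-1\}$, now gives the prescribed values at $\qq_1,\ldots,\qq_{M-1}$. The measures $\nu_k$, and hence the laws $\mu_k$, are finitely supported. The assertion about moments holds as before.
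\end{proof}

\section{The entropic central limit theorem for several laws}\label{sec:clt}

We treat the integral of Lemma~\ref{lem:integral} in two parts. The part away from the origin gives the moment term, as in \cite{Pan2}, but we need it uniformly in the Nevanlinna measure. The part near the origin gives the term involving the harmonic means. We call a function $g\ge0$ uniformly integrable on a set $\mathcal N$ of probability measures if $\sup_{\nu\in\mathcal N}\int_{\{g>M\}}g\,d\nu\to0$ as $M\to\infty$.

\subsection{Uniform estimates}

\begin{lemma}\label{lem:tail}
Suppose that $x^2$ is uniformly integrable on $\mathcal N$, and let $s_0>0$. Then, uniformly in $\nu\in\mathcal N$,
\[
 t\int_{s_0}^\infty e_{t,\nu}(s)\,ds=\frac{\Var(\nu)}2\log t+o(\log t),\qquad t\to\infty.
\]
\end{lemma}

\begin{proof}
Let $A=\sup_{\mathcal N}m_2(\nu)<\infty$. By Jensen's inequality,
\begin{equation}\label{eq:G-bounds}
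 \frac{s^2}{s^2+A}\le s^2I_\nu(s)\le|sG_\nu(is)|\le1.
\end{equation}
The definition of $W_\nu$ gives
\[
 0\le\Var(\nu)-W_\nu(s)\le\iint\frac{(x-y)^2x^2}{x^2+s^2}\,d\nu(x)\,d\nu(y)
 \le2\int\frac{x^4\,d\nu(x)}{x^2+s^2}+\frac{2A^2}{s^2}.
\]
The right-hand side tends to zero uniformly on $\mathcal N$ as $s\to\infty$. By Lemma~\ref{lem:second} and \eqref{eq:G-bounds}, $\re\zeta_\nu(s)\to\Var(\nu)$ uniformly. Given $\eta>0$, choose $M\ge\max(1,s_0)$ such that $|\re\zeta_\nu(s)-\Var(\nu)|\le\eta$ for $s\ge M$ and $\nu\in\mathcal N$.

On $[s_0,M]$ we have $0\le te_{t,\nu}(s)\le1/(sI_\nu(s))\le(s^2+A)/s$, so this interval contributes $O(1)$.

For $s\ge1$, the identity $K_\nu(is)=(isG_\nu(is)-1)/G_\nu(is)$, the bound $|isG_\nu(is)-1|\le\sqrt A/s$ and \eqref{eq:G-bounds} give $|\zeta_\nu(s)|\le Cs$, with $C=\sqrt A(1+A)$. Writing $\zeta=\zeta_\nu(s)$, we also have
\[
 \frac1Q-\frac1{Q+\zeta}=\frac\zeta{Q^2}-\frac{\zeta^2}{Q^2(Q+\zeta)},\qquad |Q+\zeta|\ge Q.
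\]
Lemma~\ref{lem:second} therefore yields
\[
 \Bigl|te_{t,\nu}(s)-\frac{t^2\re\zeta}{s(s^2+t)^2}\Bigr|\le\frac{C^2t^2s}{(s^2+t)^3},\qquad s\ge M.
\]
The integral of the right-hand side is at most $C^2/4$. By \eqref{eq:elementary},
\[
 \Bigl|t\int_{s_0}^\infty e_{t,\nu}(s)\,ds-\frac{\Var(\nu)}2\log t\Bigr|\le\frac\eta2\log t+O(1),
\]
where the implied constant depends only on $A$, $s_0$, $\eta$ and $M$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:origin}
Let $\mathcal N$ be a set of probability measures on $\R\setminus\{0\}$ on which $x^2+x^{-2}$ is uniformly integrable, and put
\[
 L(\nu)=\frac1{m_{-2}(\nu)}\log^+\frac1{|m_{-1}(\nu)|}\in[0,\infty].
\]
For every $\eta\in(0,1)$ there are $s_0,t_0,C>0$ such that, for all $t\ge t_0$ and $\nu\in\mathcal N$,
\[
 (1-\eta)L(\nu)-C\le t\int_0^{s_0}e_{t,\nu}(s)\,ds\le(1+\eta)L(\nu)+C.
\]
\end{lemma}

\begin{proof}
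Write $c=m_{-2}(\nu)$ and $r=m_{-1}(\nu)$. On $\mathcal N$, the number $c$ is bounded above, and it is bounded away from zero because $c\ge1/m_2(\nu)$. We have
\[
 |I_\nu(s)-c|=\int\frac{s^2}{x^2+s^2}\,\frac{d\nu(x)}{x^2},\qquad
 \frac{|R_\nu(s)-r|}s\le\int\frac{s|x|}{x^2+s^2}\,\frac{d\nu(x)}{x^2}.
\]
In both integrals the first factor is at most $\min(1,s/|x|)$. So both are at most
\[
 \int_{|x|<\sqrt s}x^{-2}\,d\nu(x)+c\sqrt s,
\]
which tends to zero uniformly on $\mathcal N$ as $s\to0$. Thus, as $s\to0$ and $t\to\infty$,
\[
 \bigl(t^{-1}U_{t,\nu}(s),\,R_\nu(s)\bigr)=(cs,\,r)+o(s)
\]
uniformly on $\mathcal N$. The error is negligible compared with $cs$, and hence also compared with the length of $(cs,r)$. We can therefore choose $s_0$ and $t_0$ so that
\[
 (1-\eta)\frac{cs}{c^2s^2+r^2}\le tf_{t,\nu}(s)\le(1+\eta)\frac{cs}{c^2s^2+r^2},\qquad s\le s_0,\quad t\ge t_0.
\]
Finally,
\[
 \int_0^{s_0}\frac{cs\,ds}{c^2s^2+r^2}=\frac1{2c}\log\Bigl(1+\frac{c^2s_0^2}{r^2}\Bigr)=L(\nu)+O(1)
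\]
uniformly on $\mathcal N$, with the value $\infty$ when $r=0$. The difference $t(f_{t,\nu}(s)-e_{t,\nu}(s))$ lies between $0$ and $s$, so it contributes $O(1)$.
\end{proof}

\subsection{Harmonic means and Diophantine rates}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $\mu$ be regular, with Nevanlinna measure $\nu$. As $s\downarrow0$, we have $G_\mu(is)\to-m_{-1}(\mu)\ne0$ and $I_\mu(s)\to m_{-2}(\mu)$. By \eqref{eq:F} with $t=1$,
\[
 1+I_\nu(s)=\frac{\im F_\mu(is)}s=\frac{I_\mu(s)}{|G_\mu(is)|^2}\longrightarrow1+c(\mu).
\]
By monotone convergence, $\nu$ has no atom at zero and $m_{-2}(\nu)=c(\mu)$. Taking real parts in \eqref{eq:F} and using dominated convergence, we then get
\begin{equation}\label{eq:negative-moments}
 m_{-1}(\nu)=-h(\mu),\qquad m_{-2}(\nu)=c(\mu).
\end{equation}

By \eqref{eq:mixture}, $\Gamma(Z_n\mid\bb)=\E_{B_n}(\bar\nu_n)$. Equations \eqref{eq:moments} and \eqref{eq:negative-moments} give
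\[
 \Var(\bar\nu_n)=V_n,\qquad m_{-1}(\bar\nu_n)=-\frac{\Lambda_n}{B_n},\qquad m_{-2}(\bar\nu_n)=\frac{C_n}{B_n}.
\]
The function $x^2+x^{-2}$ is integrable for each of the finitely many measures $\nu_j$. Uniform integrability of this function is preserved by dilations whose factors have moduli bounded away from $0$ and $\infty$, and by convex combinations. So Lemmas~\ref{lem:tail} and~\ref{lem:origin} apply to $\mathcal N=\{\bar\nu_n:n\ge1\}$.

Fix $\eta\in(0,1)$, and let $n$ be large. If $\Lambda_n=0$, Lemma~\ref{lem:origin} shows that the relative entropy is infinite. Otherwise, the two lemmas give
\[
 \Bigl|\Gamma(Z_n\mid\bb)-\frac{V_n}2\frac{\log B_n}{B_n}-\frac1{C_n}\log^+\frac{B_n}{|\Lambda_n|}\Bigr|
 \le\frac\eta{C_n}\log^+\frac{B_n}{|\Lambda_n|}+o\Bigl(\frac{\log B_n}{B_n}\Bigr).
\]
Both $B_n$ and $C_n$ are comparable to $n$, and $V_n$ is bounded. Replacing $B_n$ by $n$ inside the logarithms thus costs $O(n^{-1})$. Since $\eta$ is arbitrary, \eqref{eq:regular} follows.

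By \eqref{eq:regular}, convergence to zero is equivalent to $\log^+(n/|\Lambda_n|)=o(n)$, and the rate $O(n^{-1}\log n)$ is equivalent to $\log^+(n/|\Lambda_n|)=O(\log n)$. As $\Lambda_n=O(n)$, these are the stated conditions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diophantine}]
By \eqref{eq:moments}, the Nevanlinna measures of $\mu_+$ and $\mu_-$ are $\delta_\rho$ and $\delta_{-1/\rho}$. For $a\neq0$, the law with Nevanlinna measure $\delta_a$ has Cauchy transform $(z-a)/(z^2-az-1)$. This is finite and nonzero at $z=0$, so the law is regular. By \eqref{eq:negative-moments}, it has $h=-1/a$ and $c=1/a^2$.

Put $p_n=\lfloor n\theta+\frac12\rfloor$, so that $|p_n-n\theta|=\|n\theta\|$. We have $\rho/(\rho+\rho^{-1})=\theta$ and $(\rho+\rho^{-1})^2=1/(\theta(1-\theta))$. With $a_j=1$, it follows that
\begin{align*}
 |\Lambda_n|&=\bigl|(n-p_n)\rho-p_n\rho^{-1}\bigr|=(\rho+\rho^{-1})\|n\theta\|,\\
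 C_n&=p_n\rho^{-2}+(n-p_n)\rho^2=n+O(1),\\
 V_n&=\frac{p_n}n\Bigl(1-\frac{p_n}n\Bigr)(\rho+\rho^{-1})^2\longrightarrow1.
\end{align*}
Substituting in \eqref{eq:regular} gives \eqref{eq:diophantine}. The last assertion follows from the definition of $\iota(\theta)$.
\end{proof}

\subsection{A criterion for entropy convergence}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $\nu$ be the Nevanlinna measure of $\mu$, and let $\tilde\nu=\frac12(\nu+D_{-1}\nu)$. Then $I_{\tilde\nu}=I_\nu$ and $R_{\tilde\nu}=0$, so $f_{t,\tilde\nu}(s)=1/(s(1+tI_\nu(s)))$. By \eqref{eq:upper}, $e_{t,\tilde\nu}$ is integrable on $[1,\infty)$. On $(0,1]$ we have $I_\nu(s)\ge I_\nu(1)>0$. Hence, for every $t>0$,
\begin{equation}\label{eq:test}
 \E_t(\tilde\nu)<\infty\quad\Longleftrightarrow\quad\int_0^1\frac{ds}{sI_\nu(s)}<\infty.
\end{equation}
Taking $t=2$ shows that (i) is equivalent to the convergence of this integral.

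If (i) fails, let the laws of the summands alternate between $\mu$ and $D_{-1}\mu$. For even $n$, the relative entropy is $\E_n(\tilde\nu)$, which is infinite by \eqref{eq:test}. So (ii) fails.

Now assume (i), and take a sequence as in (ii), with Nevanlinna measures $\nu_1=\nu,\nu_2,\ldots$. Only finitely many of these are distinct, so $J(s)=\min_js^2I_{\nu_j}(s)$ is positive and nondecreasing, and it tends to $1$ as $s\to\infty$. Let $\bar\nu_n=\frac1n\sum_{j\le n}\nu_j$. For $s\le1$,
\[
 e_{n,\bar\nu_n}(s)\le\frac1{snI_{\bar\nu_n}(s)}\le\frac1{s\bigl(I_\nu(s)+(n-1)J(1)\bigr)}.
\]
The integral over $(0,1]$ tends to zero by \eqref{eq:test} and dominated convergence. By \eqref{eq:upper} and the substitution $s=\sqrt n\,y$,
\[
 \int_1^\infty e_{n,\bar\nu_n}(s)\,ds\le\int_{n^{-1/2}}^\infty\Bigl(\frac1{J(\sqrt n\,y)}-1\Bigr)\frac{y\,dy}{(1+y^2)^2}.
\]
The factor in parentheses is at most $1/J(1)$ and tends to zero pointwise, so this integral tends to zero as well. This proves (ii).

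Under the additional assumptions, there is $\beta>0$ such that $I_{\bar\nu_n}\ge\beta I_\nu$ for all large $n$. Then
\[
 n\int_0^1e_{n,\bar\nu_n}(s)\,ds\le\frac1\beta\int_0^1\frac{ds}{sI_\nu(s)}=O(1).
\]
By \eqref{eq:moments}, $x^2$ is uniformly integrable on $\{\bar\nu_n:n\ge1\}$ and $\Var(\bar\nu_n)=V_n$. Lemma~\ref{lem:tail} with $s_0=1$ gives the stated asymptotics.
\end{proof}

\end{document}
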